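# Fast Mixing Markov Chains for Strongly Rayleigh Measures, DPPs, and Matroids under Knapsack Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the exchange walk on the bases of any matroid still mixes in polynomial time when it is confined to the bases of cost at most $b$, for all real costs and every $b$. This unites two results that have so far been separate: rapid mixing on knapsack solutions (Morris and Sinclair) and rapid mixing on matroid bases (Anari, Liu, Oveis Gharan and Vinzant). The theorem extends to strongly Rayleigh measures and homogeneous strongly log-concave measures, with a polynomial dependence on the largest probability ratio $\lambda$ of neighboring sets. For determinantal point processes and independent sets of matroids on $N$ items, we allow $d$ budgets and show that the add-delete chain has relaxation time $(d\lambda N)^{O(d)}$. Polynomial dependence on $\lambda$ and an exponent linear in $d$ are both necessary. These results answer the knapsack question of Li, Jegelka and Sra. The proofs rest on an explicit formula that assembles a feasible flow from the electrical flows of exponentially tilted, unconstrained measures.

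## 1 Introduction

Determinantal point processes (DPPs), random spanning trees and other strongly Rayleigh (SR) measures are standard models of diverse random subsets. In many applications each item has a price, and a sample is useful only if it fits a budget. Given a weight function $\mu$ on the subsets of $V=[N]$, costs $w_1,\dots,w_d\in\mathbb R^V$ and budgets $b_1,\dots,b_d$, the target is then

$$
\pi_{\mathcal C}(S)\propto\mu(S)\,\mathbf 1[S\in\mathcal C],\qquad \mathcal C=\Big\{S\in\operatorname{supp}\mu:\ w_j(S):=\sum_{i\in S}w_j(i)\le b_j\ \text{ for all } j\Big\}. \tag{1.1}
$$

The obvious sampler runs a local chain for $\mu$ and rejects the moves that exceed a budget. Li, Jegelka and Sra [17] analyzed local chains for SR measures and for cardinality and partition constraints. They left knapsack constraints open, and asked for structured models that admit bounds like the one Morris and Sinclair [19] proved for the uniform measure on the cube.

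The theory of log-concave polynomials [2, 7] has since settled the unconstrained problem for all matroids, but it does not apply to (1.1). A knapsack family need not be a matroid, so conditioning destroys log-concavity. Moreover, $\mathcal C$ may carry an exponentially small part of $\mu$. We show that the obvious sampler is nevertheless fast.

**Contributions.** None of our bounds depends on the size or precision of the costs, or on $\mu(\mathcal C)$.

- We prove fast mixing of the exchange chain under one arbitrary linear inequality, for all matroids and all homogeneous strongly log-concave measures with polynomially bounded $\lambda$ (Theorem 2). General SR measures follow (Corollary 3).
- We prove fast mixing of the add-delete chain under any fixed number of budgets, for a class that contains DPPs and independent sets of matroids (Theorem 4). With one budget, the independent sets of every matroid are sampled in $O(N^4\log N)$ steps. The bound of [19], which treats the free matroid, is $O(N^{9/2+\epsilon})$.
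- We show that the dependence on $\lambda$ and $d$ cannot be removed (Proposition 5).
- We prove a general principle that turns filling inequalities for all exponential tilts of a measure into a Poincaré inequality on an intersection of halfspaces (Theorem 6).

**Related work.** The closest result is [19], which covers the uniform measure on the cube with a fixed number of constraints. Its proof routes flow along balanced permutations of the coordinates and relies on the product structure. Without budgets, fast mixing is known for balanced matroids [13], SR measures [3, 17], and homogeneous strongly log-concave measures [2]. Chen et al. [9] gave a criterion for the add-delete chain, which we adopt as the hypothesis of Theorem 4.

For constrained models, Celis et al. [8] sample DPPs and spanning trees by interpolation, in time polynomial in the magnitude of integer costs. Alimohammadi et al. [1] treat SR measures under a constant number of partition constraints. Recent algorithms handle the intersection of two matroids [10, 20]. Bounds for walks on general monotone subsets of the cube [12, 14] deteriorate with the inverse density of the subset. We know of no earlier polynomial mixing bound under a general budget, even for spanning trees.

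Our Lemmas 8 and 9 extend the integrated Bochner method [5, 11, 15, 16] from gradients to arbitrary chains. Lemma 8 can be viewed as a quantitative homological form of Maurer's homotopy theorem [18]. The gluing in Theorem 6 is modeled on the Čech–de Rham argument [6].

### 1.1 Background and Formal Setup

We write $S+i$ and $S-i$ for adding and removing an item, and we assume $|\mathcal C|\ge2$. Our chains are lazy and reversible, with transition probabilities $p(S,T)$. The *relaxation time* $t_{\rm rel}$ is the inverse spectral gap. Equivalently, it is the least number such that

$$
\sum_{S\in\mathcal C}\mu(S)f(S)^2\le t_{\rm rel}\sum_{\{S,T\}\subseteq\mathcal C}\mu(S)p(S,T)\big(f(S)-f(T)\big)^2
$$

for all $f$ of mean zero under $\pi_{\mathcal C}$. It controls the time $\tau_{X_0}(\varepsilon)$ needed to come within total variation distance $\varepsilon$ of $\pi_{\mathcal C}$ from $X_0$.

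**Theorem 1** (Mixing time, see [21]). $\tau_{X_0}(\varepsilon)\le\big\lceil t_{\rm rel}\,(\log\pi_{\mathcal C}(X_0)^{-1}+\log\varepsilon^{-1})\big\rceil$.

The measure $\mu$ is *SR* if $\sum_S\mu(S)\prod_{i\in S}z_i$ has no zero with all $z_i$ in the open upper half-plane [4]. It is *strongly log-concave* (SLC) if this polynomial and all its nonzero partial derivatives are log-concave on the positive orthant. It is *$k$-homogeneous* if all sets in its support have size $k$.

We use the following facts [2, 7]. Homogeneous SR measures and uniform measures on matroid bases are SLC. If $\mu$ is $k$-homogeneous and SLC, its support is the set of bases of a matroid, and for $|S|=k-2$,

$$
\text{the matrix }\big(\mu(S+i+j)\big)_{i,j\notin S}\text{, with zero diagonal, has at most one positive eigenvalue.} \tag{1.2}
$$

## 2 Sampling from Knapsack-Constrained Distributions

### 2.1 Matroid Bases and Strongly Rayleigh Measures

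We start with a single constraint $w(S)\le b$. The costs may have either sign.

> **Algorithm 1** (Gibbs exchange sampler). From $S\in\mathcal C$, do nothing with probability $1/2$. Otherwise draw $i\in S$ and $j\in V\setminus S$ uniformly, and let $T=S-i+j$. If $T\in\mathcal C$, move to $T$ with probability $\mu(T)/(\mu(S)+\mu(T))$.

**Theorem 2.** *Let $\mu$ be $k$-homogeneous and SLC, and let $w\in\mathbb R^V$ and $b\in\mathbb R$. Let $\lambda\ge1$ satisfy $\mu(B)\le\lambda\mu(B')$ whenever the bases $B,B'$ differ by one exchange and $w(B')\le w(B)$. Then Algorithm 1 has*

$$t_{\rm rel}\le16\,\lambda^4k^2N^7 .$$

The proof is in Appendix A.

**Corollary 3.** *Let $\mu$ be any SR measure such that $\mu(S)\le\lambda\mu(T)$ for all $S,T$ in its support that differ by one addition, deletion or exchange. For all $w$ and $b$, the add-delete-exchange chain of [17], with Gibbs acceptance probabilities and with infeasible moves rejected, satisfies*

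$$\tau_{X_0}(\varepsilon)=O\big(\lambda^4N^{13}(N+\log\pi_{\mathcal C}(X_0)^{-1}+\log\varepsilon^{-1})\big).$$

*Proof.* As in [17], use the symmetric homogenization $\mu_{sh}(T)=\mu(T\cap V)/\binom N{|T\cap V|}$ on the $N$-subsets of $[2N]$. It is SR [4], and its neighboring weights have ratio at most $\lambda N$. Give the new items cost zero. The chain in question is the image of Algorithm 1 for $\mu_{sh}$ under $T\mapsto T\cap V$. Apply Theorems 1 and 2. ∎

**Remarks.** For the uniform measure on the bases of a matroid, $\lambda=1$, and the greedy basis is a feasible starting point. The proof also shows that the part of a basis exchange graph lying in any halfspace has edge expansion at least $1/(8kN^6)$. For a $k$-DPP with a positive definite kernel, one can take $\lambda$ to be the condition number of the kernel.

Theorem 2 cannot be extended to two budgets. Take the bases with one element from each of $\{1,2\}$ and $\{3,4\}$, and allow at most one odd and one even element. The feasible bases are $\{1,4\}$ and $\{2,3\}$, which are not adjacent.

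### 2.2 Down-Closed Supports and Several Budgets

Several budgets become possible when items can be deleted. We now take all costs to be nonnegative.

> **Algorithm 2** (Gibbs add-delete sampler). From $S\in\mathcal C$, do nothing with probability $1/2$. Otherwise draw $i\in V$ uniformly, and let $T=S\triangle\{i\}$. If $T\in\mathcal C$, move to $T$ with probability $\mu(T)/(\mu(S)+\mu(T))$.

We assume that, for some $\lambda\ge1$ and $\delta\in(0,1]$,

$$\mu(S+i)\le\lambda\,\mu(S)\qquad\text{for all }S\text{ and }i\notin S, \tag{2.1}$$

and that for all $S\in\operatorname{supp}\mu$ and $x\in\mathbb R^{V\setminus S}$,

$$\sum_{i\ne j}\mu(S+i+j)x_ix_j\le\frac1{\mu(S)}\Big(\sum_i\mu(S+i)x_i\Big)^2+(1-\delta)\sum_i\mu(S+i)x_i^2. \tag{2.2}$$

Condition (2.1) makes the support down-closed. Condition (2.2) is the criterion of [9], and for $\delta=1$ it is equivalent to $\mu$ being SLC [9, Proposition 3.8]. Both are conditions on the *unconstrained* measure.

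**Theorem 4.** *Assume (2.1) and (2.2). Let $w_1,\dots,w_d$ be nonnegative and span a space of dimension $r$. For all budgets, Algorithm 2 has*

$$t_{\rm rel}\le\frac{4\lambda N}{\delta}\Big(\frac{18\,d^3\lambda^2N^3}{\delta^2}\Big)^{r}.$$

*If $d=1$, then also $t_{\rm rel}=O\big((\lambda N/\delta)^3\log(2\lambda N)\big)$.*

The proof is in Appendix B.

**Remarks.** The independent sets of a matroid have $\lambda=\delta=1$.

A DPP $\mu(S)=\det L_S$ with $L\succeq0$ has $\delta=1$ and $\lambda=\max\{1,\max_iL_{ii}\}$, whatever its condition number. Indeed, let $L'$ be the Schur complement of $L_S$. Then $\mu(S+i)/\mu(S)=L'_{ii}\le L_{ii}$, and (2.2) says that the entrywise square of $L'$ is positive semidefinite.

Values $\delta<1$ cover the hardcore and monomer-dimer models in the ranges given in [9, Examples 1.12 and 1.13]. Since the exponent is $r$, the theorem also allows polynomially many constraints on a fixed number of resources.

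For $\mu=\exp(\beta F)$, the authors of [17] suggested that knapsack bounds might involve a factor $\exp(\beta\zeta_F)$, where $\zeta_F$ measures the nonlinearity of $F$. The next example has linear $F$, and hence $\zeta_F=0$. So that factor alone cannot suffice.

**Proposition 5.** *Let $d,n,\ell\ge1$, $\lambda=2^n$ and $N=d(n+1)$. There are a diagonal DPP satisfying (2.1) and $d$ budgets such that every $\pi_{\mathcal C}$-reversible chain changing at most $\ell$ items per step has $t_{\rm rel}\ge\lambda^d/(2N^{\ell-1})$.*

*Proof.* Take $d$ large items with $L_{ii}=\lambda$ and $dn$ small items with $L_{ii}=1$. All budgets equal $dn$. The $j$th large item costs $dn$ in budget $j$ and nothing in the others. Each small item costs $1$ in every budget.

The feasible sets are those with only small or only large items. The family $\mathcal U$ of sets of small items has weight $\lambda^d$, and $\mathcal C\setminus\mathcal U$ has weight $(1+\lambda)^d-1\ge\lambda^d$. The chain can leave $\mathcal U$ only from sets of size less than $\ell$, and these have total weight at most $N^{\ell-1}$. Take $f$ to be the centered indicator of $\mathcal U$. ∎

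## 3 From Tilted Flows to Feasible Flows

To bound $t_{\rm rel}$, we must route any demand $\alpha$ on $\mathcal C$ by a flow of small energy that stays in $\mathcal C$. Consider one budget. For $\theta\ge0$, let $\Phi_\theta$ be the electrical flow routing $\alpha$ under the unconstrained weights $\mu(S)e^{-\theta(w(S)-b)}$. The flow $\Phi_0$ has small energy, but it leaves $\mathcal C$. As $\theta\to\infty$, the infeasible part of $\Phi_\theta$ disappears.

The derivative of $\Phi_\theta$ is a circulation, and we decompose it into short cycles. Integrating over $\theta$ then gives a combination of short cycles that cancels the infeasible part of $\Phi_0$. We keep only the cycles that contain an infeasible set. Tilting *decreases* the weights of such sets, so the estimates for these cycles remain valid for the original weights. With several budgets, the same construction continues in higher dimensions.

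**Setting.** Consider finitely many *cells* of dimensions $0,\dots,d+1$. Let $C_q$ be the space of real linear combinations of $q$-cells, and let $C_{-1}=\mathbb R$. Let $\partial:C_q\to C_{q-1}$ be linear maps with $\partial^2=0$, where $\partial$ on $C_0$ sums the coefficients. Write $Z_q$ for the kernel of $\partial$ in $C_q$.

Each cell $c$ has a weight $m(c)>0$ and an *excess* $s(c)\in\mathbb R^d$. We assume *monotonicity*: if $c'$ occurs in $\partial c$, then $s_j(c')\le s_j(c)$ for all $j$. A cell is *feasible* if $s_j(c)\le0$ for all $j$. Put

$$\langle a,a'\rangle_\theta=\sum_c\frac{a(c)a'(c)}{m(c)}\,e^{\theta\cdot s(c)} .$$

We also write $s_j$ for multiplication by $s_j(c)$. Let $P_j$ and $Q_j$ be the coordinate projections onto the cells with $s_j\le0$ and $s_j>0$, respectively, and let $T_j=P_j\partial Q_j$.

**Theorem 6** (Feasible flows). *Suppose that the following hold for all $\theta\in[0,\infty)^d$ and all $j$.*

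1. *For $0\le q\le d$, each $z\in Z_q$ equals $\partial a$ for some $a$ with $\|a\|_\theta\le c_q\|z\|_\theta$.*
2. *On $C_1,\dots,C_d$ we have $\|(\partial s_j-s_j\partial)a\|_\theta\le\gamma_j(\theta_j)\|a\|_\theta$, where $\int_0^\infty\gamma_j\le\Gamma$.*
3. *On $C_2,\dots,C_{d+1}$ we have $\|T_ja\|_0\le\Lambda\|a\|_0$.*

*Let $s_1,\dots,s_d$ span a space of dimension at most $r\le d$ modulo constants. Then every $\alpha\in Z_0$ supported on feasible cells equals $\partial\Phi$ for some $\Phi\in C_1$ supported on feasible cells, with*

$$\|\Phi\|_0\le K\|\alpha\|_0,\qquad K=\sum_{n=0}^r(d\Lambda\Gamma)^n\,c_n\prod_{q<n}c_q^2 .$$

*Proof.* **Step 1: derivatives of least-norm fillings.** Let $h=h_\theta:Z_q\to C_{q+1}$ send $z$ to the solution of $\partial a=z$ of least $\theta$-norm. This linear map is smooth in $\theta$. It is characterized by $\partial hz=z$ and $\langle hz,y\rangle_\theta=0$ for all $y\in Z_{q+1}$.

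Let $D_j$ denote differentiation in $\theta_j$, and put $h_j=D_jh$. Differentiating the two identities gives

$$h_jz\in Z_{q+1},\qquad\langle h_jz,y\rangle_\theta=-\langle hz,s_jy\rangle_\theta\quad(y\in Z_{q+1}). \tag{3.1}$$

Let $q<d$. Since $s_jy-h\partial(s_jy)\in Z_{q+1}$ and $\partial(s_jy)=(\partial s_j-s_j\partial)y$, we have

$$|\langle hz,s_jy\rangle_\theta|=|\langle hz,h\partial(s_jy)\rangle_\theta|\le c_q^2\gamma_j(\theta_j)\|z\|_\theta\|y\|_\theta .$$

Taking $y=h_jz$ yields

$$\|h_jz\|_\theta\le c_q^2\gamma_j(\theta_j)\|z\|_\theta. \tag{3.2}$$

**Step 2: higher fillings.** For $J=\{j_1<\dots<j_n\}\subseteq[d]$, define

$$Y_J=\sum_{\sigma\in\mathfrak S_n}\operatorname{sgn}(\sigma)\,h_{j_{\sigma(1)}}\cdots h_{j_{\sigma(n)}}\alpha\in Z_n,\qquad\Omega_J=hY_J\in C_{n+1},$$

with $Y_\emptyset=\alpha$. Let $\epsilon(j,J)=(-1)^{|\{i\in J:\,i<j\}|}$. For $J\neq\emptyset$ we have $Y_J=\sum_{j\in J}\epsilon(j,J)h_jY_{J-j}$. Also $\sum_{j\in J}\epsilon(j,J)D_jY_{J-j}=0$, because each term containing a mixed derivative $D_iD_jh$ occurs twice with opposite signs. Hence

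$$\partial\Omega_\emptyset=\alpha,\qquad\partial\Omega_J=\sum_{j\in J}\epsilon(j,J)\,D_j\Omega_{J-j}\quad(J\ne\emptyset). \tag{3.3}$$

Since $\alpha$ is supported on feasible cells, $\|\alpha\|_\theta\le\|\alpha\|_0$. So (3.2) gives

$$\|\Omega_J\|_\theta\le n!\,c_n\prod_{q<n}c_q^2\ \prod_{j\in J}\gamma_j(\theta_j)\ \|\alpha\|_0. \tag{3.4}$$

By (3.1), for a fixed inner product, $h_j$ depends linearly on the multiplier $s_j$ and vanishes when the multiplier is constant. As $Y_J$ is alternating in the $h_j$, it follows that $\Omega_J=0$ when $|J|>r$.

**Step 3: integration.** Put $Q_J=\prod_{j\in J}Q_j$. Let $\eta>0$ be a lower bound for all positive values of the $s_j$. If $\theta\geq 0$ vanishes outside $J$, then

$$\|Q_Ja\|_0\le e^{-\eta\sum_j\theta_j/2}\,\|a\|_\theta. \tag{3.5}$$

With the coordinates outside $J$ set to zero, define

$$G_J=\int_{[0,\infty)^J}Q_J\Omega_J\,d\theta,\qquad G_\emptyset=\Omega_\emptyset\big|_{\theta=0}.$$

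By (3.4) and (3.5) the integral converges, and

$$\|G_J\|_0\le n!\,\Gamma^nc_n\prod_{q<n}c_q^2\ \|\alpha\|_0. \tag{3.6}$$

Monotonicity gives $Q_J\partial=Q_J\partial Q_J$. Apply $Q_J$ to (3.3) and integrate over $[0,t]^J$. The contributions of the faces $\theta_j=t$ tend to zero as $t\to\infty$, again by (3.4) and (3.5). The faces $\theta_j=0$ leave

$$Q_J\Big(\partial G_J+\sum_{j\in J}\epsilon(j,J)\,G_{J-j}\Big)=0\qquad(J\ne\emptyset). \tag{3.7}$$

**Step 4: the flow.** Let $M_J=A_d\cdots A_1$, where $A_j=T_j$ for $j\in J$ and $A_j=P_j$ otherwise. Define

$$\Phi=\sum_{J\subseteq[d]}M_JG_J\in C_1 .$$

No factor $A_j$ increases any coordinate of the excess, and the range of $A_j$ is supported on $\{s_j\le0\}$. Hence $\Phi$ is supported on feasible cells. Since $T_j$ kills the cells with $s_j\le0$, we also have $M_J=M_JQ_J$. The bound $\|\Phi\|_0\le K\|\alpha\|_0$ follows from (3.6), hypothesis 3 and $\binom dn n!\le d^n$.

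It remains to compute $\partial\Phi$. From $Q_j\partial P_j=0$ and $\partial^2=0$ we get

$$\partial P_j=P_j\partial-T_j,\qquad\partial T_j=-T_j\partial. \tag{3.8}$$

Moving $\partial$ through the product from left to right gives

$$\partial M_J=(-1)^{|J|}\Big(M_J\partial-\sum_{j\notin J}\epsilon(j,J+j)\,M_{J+j}\Big).$$

Therefore

$$\partial\Phi=M_\emptyset\alpha+\sum_{J\ne\emptyset}(-1)^{|J|}M_J\Big(\partial G_J+\sum_{j\in J}\epsilon(j,J)\,G_{J-j}\Big).$$

The first term is $\alpha$, and the others vanish by (3.7). ∎

The passage from flows to relaxation times is standard.

**Lemma 7.** *Suppose that the $0$-cells are the sets $S\in\operatorname{supp}\mu$, with $m(S)=\mu(S)$ and $s_j(S)=w_j(S)-b_j$. Suppose that each $1$-cell $c$ has $\partial c=S-S'$ and $m(c)=\mu(S)$, that distinct $1$-cells give distinct pairs $\{S,S'\}$, and that $p(S,S')\ge p_0$ for feasible $c$. If the conclusion of Theorem 6 holds with a constant $K$, then $t_{\rm rel}\le K^2/p_0$.*

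*Proof.* For $f$ of mean zero, take $\alpha=\mu f\mathbf 1_{\mathcal C}$. Then

$$\|\alpha\|_0^2=\sum_S\alpha(S)f(S)=\sum_c\Phi(c)\big(f(S)-f(S')\big)\le K\|\alpha\|_0\Big(\sum_{c\text{ feasible}}\mu(S)\big(f(S)-f(S')\big)^2\Big)^{1/2}.$$

Divide by $\|\alpha\|_0$, square, and use $p(S,S')\ge p_0$. ∎

The appendices construct suitable complexes and verify the three hypotheses. The tilted measures are unconstrained, so hypothesis 1 follows from their log-concavity.

## 4 Discussion and Open Problems

A budget destroys log-concavity, whereas an exponential tilt preserves it. Theorem 6 shows that control of the tilts is enough, provided that each constraint is paid for with a filling inequality in one more dimension.

We do not expect our exponents to be optimal. For one budget, the lower bound of [19] is $\widetilde\Omega(N^2)$, and it is natural to ask whether the relaxation time is $\widetilde O(N^2)$ for the independent sets of every matroid. The gap is wider for bases. Another question is whether hypothesis 1 holds, with polynomial constants, for matchings at every fugacity or for common independent sets of two matroids. Theorem 6 would then give budgeted samplers for those models.

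## A Proof of Theorem 2

### A.1 Filling Cycles without a Budget

Let $E_1$ be the space of functions $\Psi(B,i)$, where $B$ is a basis and $i\in B$, such that

$$\sum_{i:\ I+i\text{ is a basis}}\Psi(I+i,i)=0\qquad\text{for every $(k-1)$-set }I .$$

For an independent $(k-2)$-set $S$, let $\mathcal G_S$ be the graph formed by the edges $\{i,j\}$ for which $S+i+j$ is a basis. Let $E_2$ be the space of families $G=(G_S)$ of circulations on these graphs. Thus $G_S(i,j)=-G_S(j,i)$ and $\sum_iG_S(i,j)=0$. Define

$$\|\Psi\|^2=\sum_{B,\,i\in B}\frac{\Psi(B,i)^2}{\mu(B)},\qquad\|G\|^2=\sum_S\sum_{\{i,j\}\in\mathcal G_S}\frac{G_S(i,j)^2}{\mu(S+i+j)},$$

and $\|\alpha\|^2=\sum_B\alpha(B)^2/\mu(B)$. Put

$$\kappa\Psi(B)=\sum_{i\in B}\Psi(B,i),\qquad\kappa G(B,i)=\sum_{j\in B-i}G_{B-i-j}(i,j).$$

The circulation condition gives $\kappa G\in E_1$, and antisymmetry gives $\kappa\kappa G=0$.

**Lemma 8.** *Let $\mu$ have the bases of a matroid as its support and satisfy (1.2). Every $\alpha$ of sum zero equals $\kappa\Psi$ for some $\Psi\in E_1$ with $\|\Psi\|\le\|\alpha\|$. Every $\Psi\in E_1$ with $\kappa\Psi=0$ equals $\kappa G$ for some $G\in E_2$ with $\|G\|\le\|\Psi\|$.*

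*Proof.* Let $\kappa^*:E_1\to E_2$ be the adjoint of $\kappa:E_2\to E_1$. We first show that

$$\|\kappa\Psi\|^2+\|\kappa^*\Psi\|^2\ge\|\Psi\|^2\qquad(\Psi\in E_1). \tag{A.1}$$

Fix $S$. On the ordered edges of $\mathcal G_S$, put $M_{ij}=\mu(S+i+j)$ and $A_{ij}=\Psi(S+i+j,i)/M_{ij}$. Then $\sum_iM_{ij}A_{ij}=0$ for each $j$. Let

$$a_S=\sum_{i,j}M_{ij}A_{ij}^2,\qquad x_S=\sum_{i,j}M_{ij}A_{ij}A_{ji}.$$

Expanding the square gives $\|\kappa\Psi\|^2=\|\Psi\|^2+\sum_Sx_S$.

Give antisymmetric edge functions the norm $|U|^2=\frac12\sum_{i,j}M_{ij}U_{ij}^2$. The function $U^S_{ij}=A_{ij}-A_{ji}$ has $|U^S|^2=a_S-x_S$, and

$$\langle\kappa G,\Psi\rangle=\sum_S\tfrac12\sum_{i,j}G_S(i,j)\,U^S_{ij}.$$

As $G_S$ varies, the function $G_S(i,j)/M_{ij}$ ranges over the orthogonal complement of the gradients $(\varphi_i-\varphi_j)$. Let $g^S_{ij}=\varphi_i-\varphi_j$ be the projection of $U^S$ onto the gradients. Then

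$$\|\kappa^*\Psi\|^2=\sum_S\big(a_S-x_S-|g^S|^2\big).$$

So it suffices to prove $|g^S|^2\le a_S$.

Let $W$ be the transition matrix of the random walk with edge weights $M$, and let $(\cdot,\cdot)$ be the inner product weighted by the degrees $\sum_jM_{ij}$. Using $\sum_iM_{ij}A_{ij}=0$ and Cauchy–Schwarz,

$$|g^S|^2=\sum_{i,j}M_{ij}A_{ij}(\varphi_i-\varphi_j)=\sum_{i,j}M_{ij}A_{ij}\big(\varphi_i-(W\varphi)_j\big)\le\sqrt{a_S}\,\big(\varphi,(1-W^2)\varphi\big)^{1/2}.$$

By (1.2), each eigenvalue of $W$ is $1$ or nonpositive. Hence $(\varphi,(1-W^2)\varphi)\le(\varphi,(1-W)\varphi)=|g^S|^2$. This proves (A.1).

On $E_1\cap\ker\kappa$, (A.1) reads $\|\kappa^*\Psi\|\ge\|\Psi\|$. So $\kappa$ maps $E_2$ onto this space and has a right inverse of norm at most $1$, which is the second claim.

Since the basis exchange graph is connected, every $\alpha$ of sum zero equals $\kappa\Psi$ for some $\Psi\in E_1$. The solution of least norm is orthogonal to $\kappa E_2$, so $\kappa^*\Psi=0$. Now (A.1) gives the first claim. ∎

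### A.2 A Monotone Complex

Order $V$ by nondecreasing cost, breaking ties in a fixed way. For an independent $(k-1)$-set $I$, let $o(I)$ be the first element that completes $I$ to a basis. As in the theory of matroid activities, call $i\in B$ *passive* if $i\ne o(B-i)$. In that case put $B^i=B-i+o(B-i)$. Then $w(B^i)\le w(B)$ and $\mu(B)\le\lambda\mu(B^i)$.

The $0$-cells are the bases. The $1$-cells are the pairs $(B,i)$ with $i$ passive in $B$. The $2$-cells are the triples $(B;i,j)$ with $i<j$ both passive in $B$. Each cell has weight $\mu(B)$ and excess $w(B)-b$.

Restriction to these cells defines maps $E_1\to C_1$ and $E_2\to C_2$, where the coefficient of $(B;i,j)$ is $G_{B-i-j}(i,j)$. We claim that both maps are bijections. For $E_1$, the missing values are determined by

$$\Psi(I+o(I),o(I))=-\sum_{i\ne o(I)}\Psi(I+i,i). \tag{A.2}$$

For $E_2$, the graph $\mathcal G_S$ is complete multipartite, and its parts are the parallel classes of the contraction by $S$. Let $u$ be its first vertex, and let $v$ be the first vertex outside the part of $u$. Then $o_i:=o(S+i)$ equals $v$ for $i$ in the part of $u$, and equals $u$ otherwise. So the edges $\{i,o_i\}$ form a spanning tree. They are exactly the edges that do not correspond to $2$-cells. A circulation is freely determined by its values off a spanning tree, which proves the claim.

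Let $\partial$ be $\kappa$, transported by these bijections. Then $\partial^2=0$ and $\partial(B,i)=B-B^i$. The cell $(B;i,j)$ corresponds to the unit circulation $i\to j\to o_j\to o_i\to i$ in $\mathcal G_{B-i-j}$. The step $o_j\to o_i$ is either absent or uses the edge $\{u,v\}$, neither of whose ends is passive. Hence

$$\partial(B;i,j)=(B,i)-(B,j)+(B^i,j)-(B^j,i), \tag{A.3}$$

where a pair that is not a cell is read as zero. In particular, the complex is monotone.

### A.3 The Constants

*Hypothesis 1.* The weights $\mu_\theta(B)=\mu(B)e^{-\theta(w(B)-b)}$ satisfy (1.2), because tilting changes each matrix by a diagonal congruence. Restriction does not increase norms, so Lemma 8 gives $c_0=1$.

For $\theta\ge0$ we still have $\mu_\theta(B)\le\lambda\mu_\theta(B^i)$. By Cauchy–Schwarz in (A.2), extension from $C_1$ to $E_1$ multiplies the squared norm by at most $1+\lambda(N-k)\le\lambda N$. We extend a cycle, fill it by Lemma 8, and restrict the filling. This gives $c_1=\sqrt{\lambda N}$.

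*Hypothesis 2.* With $o=o(B-i)$ and $\Delta_{io}=w(i)-w(o)\ge0$, we have

$$(\partial s-s\partial)(B,i)=-\Delta_{io}B^i .$$

For a fixed pair $(i,o)$ the map $(B,i)\mapsto B^i$ is injective. The corresponding part of the operator therefore has $\theta$-norm at most $\sqrt\lambda\,\Delta_{io}e^{-\theta\Delta_{io}/2}$, whose integral is at most $2\sqrt\lambda$. Summing over the at most $\binom N2$ pairs gives $\Gamma=\sqrt\lambda N^2$.

*Hypothesis 3.* Only the last two terms of (A.3) contribute to $T_1$. A given $1$-cell $(B',j)$ arises as such a term at most $kN$ times, since the $2$-cell is determined by the exchange leading from $B$ to $B'$. Each time, $\mu(B)\le\lambda\mu(B')$. Cauchy–Schwarz gives $\Lambda=\sqrt{2\lambda kN}$.

Theorem 6 with $d=r=1$ now yields $K=1+\sqrt{2\lambda^3k}\,N^3$, so $K^2\le4\lambda^3kN^6$. For feasible $(B,i)$, Algorithm 1 has

$$p(B,B^i)\ge\frac1{2k(N-k)(1+\lambda)}\ge\frac1{4\lambda kN}.$$

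Lemma 7 gives $t_{\rm rel}\le16\lambda^4k^2N^7$. ∎

## B Proof of Theorem 4

We use the cubical complex of the support. A $q$-cell is a pair $(I;J)$ of disjoint sets with $|J|=q$ and $\mu(I\cup J)>0$. Its *top set* is $I\cup J$, and it has the weight and excess of that set. We regard $J=(j_1,\dots,j_q)$ as ordered, with odd reorderings changing the sign of the cell, and put

$$\partial(I;J)=\sum_{l=1}^q(-1)^{l-1}\big[(I+j_l;J-j_l)-(I;J-j_l)\big]. \tag{B.1}$$

Then $\partial^2=0$. The complex is monotone because the costs are nonnegative.

For $\theta\ge0$, the weights $\mu_\theta=\mu e^{-\theta\cdot s}$ satisfy (2.2) with the same $\delta$. To see this, apply (2.2) to the vector $(t_ix_i)$ with $t_i=e^{-\sum_j\theta_jw_j(i)}$, and use $t_i^2\le t_i$.

### B.1 Filling Cycles without a Budget

**Lemma 9.** *Hypothesis 1 of Theorem 6 holds in every dimension, with $c_q=\delta^{-1/2}$.*

*Proof.* By the preceding remark we may take $\theta=0$. We show that for $q\ge1$ and $a\in C_q$,

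$$\|\partial a\|^2+\|\partial^*a\|^2\ge q\delta\|a\|^2, \tag{B.2}$$

where $\partial^*$ is the adjoint of $\partial:C_{q+1}\to C_q$. Throughout, terms of weight zero are omitted. Write $a=m\omega$ and $\nabla_jX(I)=X(I+j)-X(I)$.

Fix a $(q-1)$-set $L$ with an ordering. For $I$ disjoint from $L$, put $\rho(I)=\mu(I\cup L)$ and $X_i(I)=\omega(I;i,L)$. Then $\partial a(I;L)=\rho(I)(u(I)-v(I))$, where

$$u(I)=\sum_{i\in I}X_i(I-i),\qquad v(I)=\sum_{i\notin I\cup L}\frac{\rho(I+i)}{\rho(I)}X_i(I).$$

Let $n_L=\sum_{I,i}\rho(I+i)X_i(I)^2$. Let $\sum'$ denote the sum over $I$ and ordered pairs of distinct $i,j\notin I\cup L$, with weight $\rho(I+i+j)$. Reindexing the first two sums below, and applying (2.2) to the third, gives

$$
\begin{aligned}
\sum\rho u^2&=n_L+{\sum}'X_i(I+j)X_j(I+i),\\
\sum\rho uv&={\sum}'X_i(I)X_j(I+i),\\
\sum\rho v^2&\ge{\sum}'X_i(I)X_j(I)-(1-\delta)n_L .
\end{aligned}
$$

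Thus $\sum\rho(u-v)^2\ge\delta n_L+R_L$, where $R_L=\sum'\nabla_jX_i(I)\,\nabla_iX_j(I)$. Since $\sum_Ln_L=q\|a\|^2$, we obtain

$$\|\partial a\|^2\ge q\delta\|a\|^2+\sum_LR_L .$$

On the other hand, $\partial^*a=m\,\omega'$, where

$$\omega'(I;j_0,\dots,j_q)=\sum_{l=0}^q(-1)^l\,\nabla_{j_l}\omega(I;j_0,\dots,\widehat{j_l},\dots,j_q).$$

Expand $\|\partial^*a\|^2=\sum m\,\omega'^2$. For a cell with directions $L+i+j$, ordering them as $(i,j,L)$ shows that the cross term of the ordered pair $(i,j)$ is $-\nabla_iX_j\nabla_jX_i$. The remaining terms are squares. Hence $\|\partial^*a\|^2\ge-\sum_LR_L$, and (B.2) follows.

For $q\ge1$, (B.2) gives $\|\partial^*z\|\ge\sqrt\delta\|z\|$ on $Z_q$, which is equivalent to the filling inequality. For $q=0$, the graph of the complex is connected, so each $z\in Z_0$ has a filling. The filling of least norm satisfies $\partial^*a=0$, and (B.2) bounds its norm. ∎

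### B.2 Several Budgets

Write $\partial=\partial^{\rm top}-\sum_i\iota_i$. Here $\partial^{\rm top}$ collects the terms of (B.1) that keep the top set, and $\iota_i$ is the term that removes $i$ from it. The map $\iota_i$ is injective on the cells it does not kill. So for each $j$, its $\theta$-norm is at most $\sqrt\lambda\,e^{-\theta_jw_j(i)/2}$. Since $\partial s_j-s_j\partial=-\sum_iw_j(i)\iota_i$, hypothesis 2 holds with

$$\gamma_j(t)=\sqrt\lambda\sum_iw_j(i)e^{-tw_j(i)/2},\qquad\Gamma=2N\sqrt\lambda .$$

Next, $T_j=-P_j(\sum_i\iota_i)Q_j$. Under $\sum_i\iota_i$, each $q$-cell has $q$ images, and each cell has at most $N$ preimages. So hypothesis 3 holds with $\Lambda=\sqrt{(d+1)\lambda N}$.

Put $x=d\Lambda\Gamma/\delta=2d\sqrt{d+1}\,\lambda N^{3/2}/\delta$, and note that $x\ge2$. Theorem 6 gives

$$K^2\le\delta^{-1}(1+x)^{2r}\le\delta^{-1}\big(18\,d^3\lambda^2N^3/\delta^2\big)^r .$$

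Algorithm 2 deletes any given item with probability at least $1/(2N(1+\lambda))\ge1/(4\lambda N)$. Lemma 7 now proves the first bound.

### B.3 One Budget

For $d=1$ we improve the bound by stopping the integration at a finite tilt. We drop the subscripts of $P_1,Q_1,T_1$. Delete all items of cost greater than $b$, which preserves (2.1), (2.2) and $\mathcal C$. If $b=0$, all remaining costs vanish and the case $r=0$ applies. Otherwise rescale so that $b=1$ and $0\le w(i)\le1$. Put $\theta^*=N\log(8\lambda N)$.

*The range $\theta\le\theta^*$.* The operator $\partial s-s\partial$ sends $(I;i)$ to $-w(i)\,(I;\emptyset)$. By Cauchy–Schwarz we may take $\gamma(\theta)^2=\lambda\sum_iw(i)^2e^{-\theta w(i)}$. Then

$$\int_0^{\theta^*}\gamma\le\Big(\int_0^\infty(1+\theta)\gamma^2\,d\theta\Big)^{1/2}\Big(\int_0^{\theta^*}\frac{d\theta}{1+\theta}\Big)^{1/2}\le\sqrt{2\lambda N\log(1+\theta^*)} .$$

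In the notation of Section 3, let $\Phi_\theta=h_\theta\alpha$ and $G'=\int_0^{\theta^*}Q\,\Omega_{\{1\}}\,d\theta$. By (3.3)–(3.5),

$$Q\partial G'=Q\Phi_{\theta^*}-Q\Phi_0,\qquad\|G'\|_0\le\delta^{-3/2}\sqrt{2\lambda N\log(1+\theta^*)}\ \|\alpha\|_0 .$$

*The remainder $Q\Phi_{\theta^*}$.* For a cell with nonempty top set, let $e$ be the most expensive item of that set, with ties broken in a fixed way. Put $H(I;J)=(I-e;e,J)$ if $e\in I$, and let $H$ vanish on all other cells. The map $H$ preserves top sets and has norm at most $1$ for every $\theta$.

Let $E=1-\partial H-H\partial$ on $C_1$. From (B.1),

$$E(I;j)=(I-e;j)\ \text{ if }e\in I,\qquad E(I;j)=H(I;\emptyset)\ \text{ if }e=j .$$

So $E$ sends a $1$-cell with top set $S$ to zero or to a single $1$-cell with top set $S-e$, and each $1$-cell has at most $2N$ preimages. If $S$ is infeasible, then $w(e)>1/N$, and hence $\mu_{\theta^*}(S)\le\mu_{\theta^*}(S-e)/(8N)$. It follows that $EQ$ has $\theta^*$-norm at most $1/2$.

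Let $y_0=Q\Phi_{\theta^*}$ and $y_{t+1}=QEy_t$. We have $Q\partial y_0=Q\alpha=0$. If $Q\partial y_t=0$, then $y_{t+1}=y_t-Q\partial Hy_t$, because $H$ commutes with $Q$. This in turn gives $Q\partial y_{t+1}=0$. By telescoping, $G''=H\sum_{t\ge0}y_t$ satisfies $Q\partial G''=y_0$. It is supported on infeasible cells, so

$$\|G''\|_0\le\|G''\|_{\theta^*}\le2\|y_0\|_{\theta^*}\le2\delta^{-1/2}\|\alpha\|_0 .$$

*The flow.* Put $G=G'-G''$, so that $Q\partial G=-Q\Phi_0$. The chain $\Phi=P\Phi_0+TG$ is supported on feasible cells, and (3.8) gives

$$\partial\Phi=\alpha-T\Phi_0-T\partial G=\alpha .$$

Since $\Lambda=\sqrt{2\lambda N}$, we obtain $\|\Phi\|_0\le K\|\alpha\|_0$ with $K^2=O(\delta^{-3}\lambda^2N^2\log(2\lambda N))$. Lemma 7 with $p_0=1/(4\lambda N)$ completes the proof. ∎
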